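# Multiplayer Reach-Avoid Games via Repeated Captures: The Exact Order of the Number of Faster Defenders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defense obtained by matching pairwise outcomes in a multiplayer reach-avoid game spends one defender on each attacker. We determine, up to a constant factor, how many defenders are needed when they are strictly faster than the attackers and remain in play after a capture. All players have simple motion and full information. We assume that the teams start a fixed distance apart and that the defenders can reach every target point with a fixed head start. The target is either clear of the obstacles and walls or lies in a planar polygonal domain. With point capture in dimension $d\ge2$, stopping all $N_A$ attackers then takes $\Theta(N_A^{1-1/d})$ defenders, for every fixed speed advantage. In the plane the answer is $\Theta(\sqrt{N_A})$, with no logarithmic or other growing factor. We also obtain the exact order for every capture radius, and show that with point capture and no speed advantage linearly many defenders are necessary.

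## I. Introduction

In a multiplayer reach-avoid game, $N_A$ attackers try to enter a target set and $N_D$ defenders try to stop them. The joint state space is too large for dynamic programming. Chen, Zhou and Tomlin [1] therefore solve the game for each attacker-defender pair and combine the outcomes by maximum matching. Later work matches small coalitions of defenders to attackers [2], [3], or coordinates defenders that are confined to a perimeter and consumed by a capture [4]. The resulting guarantees credit each defender with at most one attacker.

A faster defender can capture many attackers in turn. If the attackers stood still, the traveling salesman bounds of [5], [6] would show that about $N_A^{1-1/d}$ defenders can visit all of them in bounded time. Related results cover randomly arriving demands [7] and targets that translate [8], [9]. Attackers that react are harder to handle, since they can scatter near a defender and regroup elsewhere. Sweeping strategies give guarantees against such attackers but rely on sensors of positive size [10]. Scaling laws for swarm engagements have also been fitted to simulations [11].

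In this paper, we show that evasion costs only a constant factor. In open space, $CN_A^{1-1/d}$ faster defenders capture all attackers almost as soon as one defender can be sure to capture one attacker. For the reach-avoid game, under the assumptions of Section II, this gives the exact order of the number of defenders needed. To our knowledge, no published strategy achieves this order against arbitrary evasion with point capture. Our constants are very large, so the result is a scaling law and not a practical controller.

The strategy is recursive. A recursion that loses a constant at every length scale would lose an unbounded factor overall. We avoid this by recursing only where the density of defenders has grown by a large factor. The number of captures is superlinear in the size of a squad, so this gain pays for the loss. The defenders are concentrated by a barrier driven by the square root of a graph Laplacian. A single $\ell^2$ estimate bounds the cost of moving them at all scales at once.

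Several ideas are borrowed. A Lipschitz path is nearly straight unless part of it is faster than the whole, a principle used in [12]. Recursing when a density has grown resembles the stopping-time decompositions of [13]. The barrier was suggested by the role of harmonic measure in Laplacian growth [14]. Its regularization is a Lipschitz truncation in the spirit of [15].

## II. The Reach-Avoid Problem

### A. The Multiplayer Game

Let $d\geq2$. The free space $\Omega\subset\mathbb R^d$ is the closure of a bounded connected open set with Lipschitz boundary. The target $\mathcal T\subset\Omega$ is compact and has nonempty interior. We write $\operatorname{dist}$ for shortest-path distance in $\Omega$.

Attackers move in $\Omega$ with speed at most $1$, and defenders with speed at most $\gamma$. An attacker is captured when its Euclidean distance from a defender is at most $R_C\ge0$. It then stands still, and the defender remains in play. An attacker is *stopped* if it never reaches $\mathcal T$ uncaptured. Defender strategies are nonanticipative: the defenders' paths up to time $t$ depend only on the attackers' paths up to time $t$.

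We ask two questions:

1. How many defenders suffice to stop every attacker?
2. How many are needed to stop even a fixed fraction of the attackers?

**Definition 1. Head start.** Let $t_A(x)$ be the least distance $\operatorname{dist}$ from an attacker's initial position to $x$. A defender starting at $x_D^0$ has *head start $\mu$ at $x$* if $\operatorname{dist}(x_D^0,x)/\gamma+\mu\le t_A(x)$.

### B. Main Results

With the convention $1/0=\infty$, put
$$N^*=\min\{N_A^{1/d},\,1+1/R_C\}^{d-1}.$$

**Theorem 1.** *Let $\gamma>1$ and $0<\delta\le1$. There is $C=C(d,\gamma,\delta)$ with the following property. Suppose the players move in all of $\mathbb R^d$, every defender starts within distance $\rho>0$ of every attacker, and $N_D\ge CN_A^{1-1/d}$. Then the defenders can capture all attackers by time $(1+\delta)\rho/(\gamma-1)$, even if $R_C=0$.*

**Theorem 2.** *Let $\gamma>1$ and $\mu>0$. Assume that $\mathcal T$ lies in the interior of $\Omega$, or that $d=2$ and $\Omega$ is polygonal. There is $C=C(\Omega,\mathcal T,\gamma,\mu)$ such that the defenders can stop all attackers whenever, at each point of $\mathcal T$, at least $CN^*$ defenders have head start $\mu$.*

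**Theorem 3.** *Let $\gamma,\mu>0$, and let every attacker start at Euclidean distance at least $\mu$ from every defender. There is $C=C(\Omega,\mathcal T,\gamma,\mu)$ such that the attackers have open-loop paths on which*

*(a) at most $CN_AN_D/N^*$ attackers are stopped;*

*(b) at most $CN_D$ attackers are stopped, if $\gamma\le1$ and $R_C=0$.*

Suppose that the speeds and domain are as in Theorem 2, the teams start $\mu$ apart, and all defenders have head start $\mu$ on $\mathcal T$. Then the answer to both questions is $\Theta(N^*)$.

*Remark 1.* Some assumption about arrival times is unavoidable. If $R_C=0$ and $\gamma\ge1$, an attacker that can reach a target point strictly before every defender gets there uncaptured along a shortest path.

Sections III–V prove the main estimate in $\mathbb R^d$ with point capture. Section VI deduces Theorems 1 and 2, and Section VII proves Theorem 3.

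## III. The Job of a Single Squad

### A. Claims and Jobs

In Sections III–V we may assume $\gamma\le2$. Put
$$q=d-1,\quad p=d/q,\quad \eta=(\gamma-1)/2,\quad C_0=\max\{3,1/(\gamma-1)\},\quad J=\lceil(40+5C_0)/\eta\rceil .$$
The letters $C,c$ denote positive constants that depend only on $d$ and $\gamma$. Let $\lambda$ be a power of two, large in terms of $d$ and $\gamma$, and set
$$R=\lambda^3,\quad B=\lambda^4,\quad A=\lambda^{16d^2},\quad \nu=A^3,\quad \omega=A^{-5},\quad B_1=\lambda\omega^{-2}.$$
Exponents written $O(1)$ depend only on $d$.

To *chase* a moving point, a defender goes straight to its present position and then follows its track at full speed. A point of speed at most $v<\gamma$ at distance $\ell$ is reached within time $\ell/(\gamma-v)$.

A defender may *claim* an attacker that has not yet been claimed. It must then chase that attacker until they meet. Simultaneous claims are processed in a fixed order, so each attacker is claimed at most once.

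**Definition 2. Job.** A *job* consists of a unit vector $e$, a threshold $u\in\mathbb R$, a step $\tau>0$, a start time $s$ and an anchor $z\in\mathbb R^d$. Its *box* is
$$z+\{x+ye:\ x\perp e,\ |x|\le\omega\tau,\ -\omega^2\tau/8\le y\le0\}.$$
An attacker $a$ *completes* the job if $a(s)$ is in the box and, for some $t\in[s+\tau,s+2\tau]$, it is not claimed before $t$ and
$$e\cdot(a(t)-a(s))\ge u(t-s).$$
A squad that *runs* the job is at $z$ at time $s-4\tau$ and finishes all its chases by time $s+C_0\tau$.

**Proposition 1.** *There is $c_0=c_0(d,\gamma)>0$ such that any squad of $M\ge1$ defenders can run any job with the following guarantee. Whatever claims other defenders make, if some attacker completes the job, then the squad makes at least $\kappa(u)M^p$ claims, where*
$$\kappa(u)=c_0\,2^{(u-1)/(\lambda\omega^2)} .$$

The proof is by induction on $M$, for all jobs simultaneously. No attacker completes a job with $u>1$, so assume $u\le1$. Then $\kappa(u)\le c_0$.

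Defenders will be grouped in *crews* of size $n_0=\lambda^{O(1)}$, specified in Section IV-C. Put $M_0=3Rn_0(8\lambda^3)^q$ and require $c_0\le M_0^{-p}$. If $M\le M_0$, one defender claims an unclaimed attacker in the box at time $s$, if there is one. This proves the base case.

For $M>M_0$, let $T\ge\lambda$ be the largest power of two with $3Rn_0(8\lambda^2T)^q\le M$. Then
$$M^p\le C(Rn_0)^p\lambda^{2d}T^d\le\lambda^{O(1)}T^d. \tag{1}$$
Scaling space and time equally preserves speeds. We may therefore take $\tau=T$, $s=0$ and $z=0$.

### B. Scaled Coordinates

Give the point $x+ye$, with $x\perp e$, the following *scaled coordinates* at time $t$:
$$X=x/\omega\in\mathbb R^q,\qquad Y=(y-ut)/\omega^2 .$$
Distances in the original coordinates are called *physical*. If $|u|\le1$, every attacker satisfies $|\dot X|+|\dot Y|\le\sigma:=3\omega^{-2}$.

An attacker is *fast* on a time interval if its average velocity $v$ there has $|v|>u+\lambda^2\omega^2$. If it is not fast on two consecutive intervals, it is not fast on their union. Since $|v|\le1$, we have $|v_x|^2=(|v|-v_y)(|v|+v_y)\le2(|v|-v_y)$. Hence, on an interval of length $\Delta t$ on which the attacker is not fast,
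$$\Delta Y+\frac{|\Delta X|^2}{2\Delta t}\le\lambda^2\Delta t. \tag{2}$$

**Definition 3. Watches.** A *watch* over a set is a family of jobs with a common step $\theta$ and start time $s$. There are two kinds.

- A *speed watch* has threshold $u+(\lambda^2-1)\omega^2$. For each direction in an $\omega$-net of the unit sphere, it has jobs whose boxes cover the set.
- A *pace watch* has threshold $u-3\lambda\omega^2$ and direction $e$, and its boxes cover the set.

The defenders on a watch are divided as evenly as possible among its jobs, which they run by the induction hypothesis. The watch *succeeds* if one of its jobs is completed.

Consider an attacker that is in the set at time $s$ and is not claimed before some $t\in[s+\theta,s+2\theta]$. If it is fast on $[s,t]$, a speed watch succeeds, because some direction $e'$ in the net has $e'\cdot v\ge|v|-\omega^2$. If $\Delta Y\ge-3\lambda(t-s)$ on $[s,t]$, a pace watch succeeds. The value of $\kappa$ is at least $2^{\lambda-1}\kappa(u)$ for the first kind and equals $\kappa(u)/8$ for the second.

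## IV. The Barrier Solution to a Job

If $u<-1$, the squad uses only step 1 of Algorithm 1 below. For the other constructions assume $|u|\le1$. They are carried out on the time interval $[0,3T]$.

### A. The Envelope and the Barrier

Let $W=4\lambda^2T$ and $G=\{-W,\dots,W-1\}^q$. The points of $G$ are called *columns*.

An attacker is *active* at time $t$ if it started in the box, is not claimed before $t$, and has satisfied $|X|\le3\lambda^2T$ and $Y\le3\lambda^2T$ throughout $[0,t]$.

**Definition 4. Envelope.** The *envelope* $E(X,t)$ is the maximum of $-2t$ and all the numbers
$$Y_a(r)-|X-X_a(r)|-2(t-r),\qquad 0\le r\le t,\quad a\text{ active at }r.$$
The *post* $z_i(t)$ of column $i$ is the point with scaled coordinates $(i,E(i,t))$.

The envelope vanishes at $t=0$, is $1$-Lipschitz in $X$, and satisfies $-2\le\partial_tE\le\sigma$. A post moves parallel to $e$ with velocity $u+\omega^2\partial_tE$. This lies in $[-1-2\omega^2,\,1+\omega]$, because every attacker has $u+\omega^2(\dot Y+|\dot X|)\le1+\omega$. Thus posts have speed at most $\gamma-\eta$. Adjacent posts are at physical distance at most $2\omega$.

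Let $\nabla$ be the edge-difference operator of the grid graph on $G$, and put $L=(\nabla^{\mathsf T}\nabla)^{1/2}$. The formula
$$L=\frac1{2\sqrt\pi}\int_0^\infty\big(\mathrm{Id}-e^{-t\nabla^{\mathsf T}\nabla}\big)\,t^{-3/2}\,dt$$
shows that
$$(Lh)_i=\sum_jk_{ij}(h_i-h_j)\quad\text{with }k_{ij}=k_{ji}\ge0. \tag{3}$$

We use two standard inequalities. The first is the Riesz transform bound
$$\|\nabla h\|_{\ell^d}\le C\|Lh\|_{\ell^d}, \tag{4}$$
with $C$ independent of $W$. For $d=2$ it holds with equality and $C=1$. For $d\ge3$, even reflection reduces it to the same inequality on a discrete torus, where it follows from the Mikhlin multiplier theorem and transference [16], [17]. The second is Morrey's inequality [18], applied to the multilinear interpolant. On a grid cube $Q$ of side $\ell$ it gives
$$\max_Qh-\min_Qh\le C\ell^{1-q/d}\|\nabla h\|_{\ell^d(Q)}. \tag{5}$$

**Definition 5. Barrier and depth.** Let $\chi(r)=\min\{1,\max\{0,r\}\}$. The *barrier* $h(t)\in\mathbb R^G$ starts at $h(0)=0$ and solves
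$$\dot h_i=\min\{R,\max\{-1,f_i-w_i\}\}, \tag{6}$$
where
$$w=1+\nu Lh,\qquad f_i=A\,\chi(\varphi(i,t)),$$
$$\varphi=E-\bar h,\qquad \bar h(X,t)=\min_{j\in G}\big(h_j(t)+|X-j|/4\big).$$
We call $\varphi$ the *depth* and write $\varphi_i=\varphi(i,\cdot)$, and likewise $E_i$ and $\bar h_i$. Column $i$ is *starved* when $\varphi_i\ge1$ and $w_i<A-R$.

Equation (6) is a Lipschitz differential equation and uses only past and present information. The quantity $f_i$ is the demand for defenders at column $i$, and $w_i$ will be the supply. The barrier rises where supply is short, which by (3) draws supply from other columns.

The function $\bar h$ is $\frac14$-Lipschitz in $X$ and satisfies $-1\le\partial_t\bar h\le R$. Consequently $\varphi$ is $\frac54$-Lipschitz in $X$, and
$$\varphi(\cdot,0)\le0,\qquad -(R+2)\le\partial_t\varphi\le2\sigma. \tag{7}$$

**Lemma 1.** *(a) At all times $-R\le w_i\le A+1$. On any time interval where $\varphi_i\ge1$, the function $\min\{w_i,A-R\}$ is nondecreasing.*

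*(b) At all times $\max h-\min h\le T/4$, and $\bar h_i\ne h_i$ for at most $CA^{-4}|G|$ columns.*

*Proof.* We have $\dot w=\nu L\dot h$. If $w_i\le f_i-R$, then $\dot h_i$ has its largest possible value, so $\dot w_i\ge0$ by (3). Similarly, $\dot w_i\le0$ if $w_i\ge f_i+1$. Since $w(0)=1$ and $0\le f\le A$, part (a) follows.

It follows that $\|Lh\|_\infty\le A/\nu=A^{-2}$. By (4), $\|\nabla h\|_{\ell^d}^d\le CA^{-2d}|G|$. Inequality (5) on $G$ then bounds the oscillation of $h$ by $CWA^{-2}\le T/4$.

If $\bar h_i\ne h_i$, then $h_i-h_j>|i-j|/4$ for some $j$. Take a grid cube $Q\subset G$ of side $\ell=\|i-j\|_\infty$ containing both columns. By (5), $\|\nabla h\|^d_{\ell^d(Q)}\ge c\ell^q$. The Vitali covering lemma now bounds the number of such $i$ by $C\|\nabla h\|^d_{\ell^d}$. ∎

### B. Moving the Supply

We represent the supply by tokens. They sit on posts and may hop between columns at integer times.

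**Lemma 2.** *There is a nonanticipative way to maintain $2R|G|$ tokens, initially $2R$ per column, with these properties.*

*(a) After the hops at each integer time, column $i$ holds $n_i\ge w_i+R$ tokens.*

*(b) Tokens leave a column only when its count decreases, and only as many as the decrease. The column may choose which ones leave.*

*(c) The total physical length of all hops is at most $C\omega\nu R|G|T$.*

*Proof.* Let $L^+$ be the pseudoinverse of $L$, and define the edge function $\Phi=\nu\nabla L^+h$. Then $\nabla^{\mathsf T}\Phi=w-1$. At integer times set $n=2R+\nabla^{\mathsf T}\lfloor\Phi\rfloor$. The total is $2R|G|$, and $n_i\ge2R+w_i-1-2q\ge w_i+R\ge0$.

The operator $\nabla L^+$ is a contraction on $\ell^2$. Hence
$$\|\Phi(k+1)-\Phi(k)\|_{\ell^2}\le\nu R|G|^{1/2}.$$
By Cauchy–Schwarz, the integer flow $\lfloor\Phi(k+1)\rfloor-\lfloor\Phi(k)\rfloor$ has $\ell^1$ norm at most $C\nu R|G|$. Decompose it into cycles and unit paths that lead from columns whose count decreases to columns whose count increases. Send one token along each path. Each edge has physical length at most $2\omega$. ∎

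Each token has a crew, which rides with it and chases it after a hop. The length of track separating a crew from its token decreases at rate at least $\eta$. By Lemma 2(c),
$$\text{total time spent by crews catching up after hops}\ \le\ C\omega\nu R|G|T. \tag{8}$$

### C. The Strategy

A *scale* is a power of two $g\in[B_1,W]$. Its *coarse step* is $\tau_c=g/B$ and its *fine step* is $\tau_f=g/B_1$. Both are integers, and $\tau_f$ divides $\tau_c$.

A half-open dyadic cube $I\subset[-W,W)^q$ is *open at scale $g$* when all its columns satisfy
$$2qg\le\varphi_i\le32qg .$$
A given value of $\varphi_i$ allows at most five scales. Let $i_I$ be the corner column of $I$, and let $z_I$ be its post. Put $\alpha=A/\lambda$.

**Algorithm 1.** The squad forms four groups.

1. **Outer guard** ($|G|$ crews). At every multiple of $T/B_1$ in $[0,2T)$, start a speed watch with step $T/B_1$ over the physical ball of radius $5T/2$ about the origin. The guard is divided evenly among all these jobs.

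2. **Sentries** (one crew per column). At each integer time in $[0,2T]$, a member of the crew at $z_i$ claims an unclaimed attacker within physical distance $3$ of $z_i$, if there is one. It returns to the post after its chase.

3. **Fine patrol** ($\lambda$ crews riding each post). For each scale $g$ and each multiple $t_0\in[0,2T]$ of $\tau_f$, consider every dyadic cube $I$ of side $\tau_f$ that is open at scale $g$ at time $t_0$. Enlist one crew from each of its columns. These crews run a speed watch with step $\tau_f$ and start time $s=t_0+J\tau_f$, over the physical ball of radius $15\tau_f$ about $z_I(s-4\tau_f)$.

4. **Coarse patrol** (the crews of the $2R|G|$ tokens). For each scale $g$ and each multiple $t_0\in[0,2T]$ of $\tau_c$, consider every dyadic cube $I$ of side $g$ that is open at scale $g$ at time $t_0$. After the hops at $t_0$, enlist $\alpha$ crews from each of its columns that is not starved. An enlisted crew is *late* if it has not reached its token by time $t_0+\tau_c$. If at least $\alpha g^q/4$ enlisted crews are not late, they run a pace watch with step $\tau_c$ and start time $s=t_0+J\tau_c$. The watched set is the cube of radius $3qg$ about $(i_I,E(i_I,s-4\tau_c))$, in the scaled coordinates of time $s$.

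An enlistment with step $\theta$ lasts until $t_0+2J\theta$. During that time the crew is not enlisted again, and its token does not hop.

Every watch has $\lambda^{O(1)}$ jobs, as does the whole outer guard. A pace watch has at most $CB^d$ jobs. These bounds do not depend on $M$, and we choose $n_0=\lambda^{O(1)}$ to exceed them.

**Lemma 3.** *Algorithm 1 can be carried out by $M$ defenders and is finished by time $3T$.*

*Proof.* It uses $(2R+\lambda+2)|G|\le3R|G|$ crews, hence at most $M$ defenders. Each subsidiary job receives at least one defender and fewer than $M$. The initial posts and the outer guard's anchors are known in advance and lie within $3T$ of the origin, so they are reached by time $-T$. A sentry's round trip takes time at most $C\le n_0$, so the members of its crew can take turns.

We next check that enough crews are available. Suppose column $i$ has an enlistment of scale $g$ in force at time $t$. By (7), $g\le\varphi_i(t)\le\sigma g$. So at most $C\log\lambda$ scales are involved at once, each with at most $2J+1$ enlistments per patrol. This makes at most $\lambda/2$ enlistments per patrol, which the fine patrol can supply. In the coarse patrol, at most $A/2$ tokens of the column are enlisted. By Lemmas 1(a) and 2(a), the column holds at least $A$ tokens throughout each enlistment. By Lemma 2(b), the enlisted tokens can stay.

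Finally, consider travel for a patrol watch with step $\theta$. At time $t_0+\theta$, its crews are within distance $\theta$ of $z_I$. Its anchors have offsets from $z_I(s-4\theta)$ that can be fixed in advance and have length at most $16\theta$. The defenders move with $z_I$ while changing their offsets at speed $\eta$. They arrive in time because $(J-5)\eta\ge17$.

At time $s+C_0\theta$ they are within $(33+4C_0)\theta$ of their own posts. By the choice of $J$, they are back by $s+J\theta=t_0+2J\theta$. Since $\theta\le4T/\lambda^2$ and $T\ge\lambda$, all activity ends by $3T$. ∎

## V. Counting the Claims

Suppose an attacker $a^*$ completes the job at time $T'\in[T,2T]$. Assume, for a contradiction, that
$$\text{the squad makes fewer than }\kappa(u)M^p\text{ claims.} \tag{9}$$
We show that the attackers must push the envelope a large amount in front of the barrier. We then show that this much pushing forces too many claims.

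### A. The Envelope Must Be Pushed

**Lemma 4.** *We have $u\ge-1$, and $a^*$ is active at time $T'$.*

*Proof.* Each job of the outer guard has at least $T^q$ defenders. Completing one would give at least $2^{\lambda-1}\kappa(u)T^d$ claims, contrary to (1) and (9).

Cut $[0,T']$ at multiples of $T/B_1$, giving the last piece a length in $[T/B_1,2T/B_1)$. Then $a^*$ is fast on no piece. In particular, $u\ge-\lambda^2\omega^2\ge-1$.

Sum (2) over the pieces and use $Y(T')\ge Y(0)$. Cauchy–Schwarz gives $\sum|\Delta X|\le\sqrt2\lambda T'\le3\lambda T$. Inequality (2) also gives $Y\le2\lambda^2T$ at the cut points. Within a piece, the scaled position changes by at most $2\sigma T/B_1\le T$. Thus $|X|\le3\lambda^2T$ and $Y\le3\lambda^2T$ throughout. ∎

Define the *total push*
$$P=\sum_{i\in G}\int_0^{T'}\chi(\varphi_i)\,(\dot E_i+2)\,dt .$$
Measure subsets of $G\times[0,T']$ by counting measure times length. Let $S$ be the measure of the set of starved pairs $(i,t)$ with $\bar h_i(t)=h_i(t)$.

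**Lemma 5.** $P\ge cT^d/(RA)+RS$.

*Proof.* Put
$$U=\sum_i\int_0^{T'}\chi(\varphi_i)\,dt,\qquad V=\sum_i\int_0^{\varphi_i(T')}\chi(r)\,dr\ \ge0 .$$
Since $E=\varphi+\bar h$ and $\varphi_i(0)=0$,
$$P=V+\sum_i\int_0^{T'}\chi(\varphi_i)\,(\partial_t\bar h_i+2)\,dt\ \ge\ V+U+RS .$$
Here we used $\partial_t\bar h_i\ge-1$, and the fact that $\partial_t\bar h_i=\dot h_i=R$ almost everywhere on the set defining $S$. We are done if $U\ge|G|T/(16RA)$, so assume otherwise.

We claim that
$$w_i(\dot h_i+1)\le\tfrac14+4Rf_i .$$
The left side is positive only if $0<w_i<f_i+1$. It is then at most $(f_i+1)^2/4$, and also at most $(f_i+1)(R+1)$. The first bound proves the claim for $f_i\le1$, and the second for $f_i\ge1$.

Let $\Psi=\frac\nu2\langle h,Lh\rangle+\sum_ih_i$. Then $\dot\Psi=\sum_iw_i\dot h_i$, and $\sum_iw_i=|G|$. Hence
$$\sum_ih_i(T')\le\Psi(T')\le-\tfrac34|G|T'+4RA\,U\le-\tfrac12|G|T .$$
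By Lemma 1(b), $\bar h_i(T')\le h_i(T')\le-T/4$ for every $i$. But $a^*$ is active and has $Y(T')\ge-T/8$. So $\varphi_i(T')\ge T/16$ at every column within $T/16$ of $X_{a^*}(T')$. This gives $V\ge cT^d$. ∎

### B. Classifying the Pushes

**Definition 6. Push.** An attacker $a$ *pushes* column $i$ at time $t\le T'$ if it is active at $t$ and
$$E(i,t)=Y_a(t)-|i-X_a(t)|,\qquad\varphi_i(t)>0 .$$

The function $E_i(t)+2t$ is a running maximum. Thus a push occurs at almost every $(i,t)$ where the integrand of $P$ is positive. We attribute the pair $(i,t)$ to the pushing attacker of least index.

For a push, the Lipschitz property of $E$ gives
$$E(X_a(t),t)=Y_a(t). \tag{10}$$
Its depth $D=\varphi(X_a(t),t)$ satisfies
$$\tfrac34|i-X_a(t)|<D\le W. \tag{11}$$
The first inequality holds because $\bar h$ is $\frac14$-Lipschitz. The second holds because $Y_a\le3\lambda^2T$ and $\bar h\ge-2T$.

The push is *shallow* if $D<8qB_1$. Otherwise it has a unique scale $g$ with $8qg\le D<16qg$. Its *label* is then $(I,s)$, where $I$ is the dyadic cube of side $g$ containing $X_a(t)$, and $s$ is the multiple of $\tau_c$ with $\tau_c\le t-s<2\tau_c$.

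**Lemma 6.** *A push of scale $g$ with label $(I,s)$ has at least one of the following properties.*

*(i) A fine-patrol watch of scale $g$ succeeds whose cube is within $2qg$ of $X_a(t)$ and whose start time is in $[t-g,t]$.*

*(ii) We have $s-(J+1)\tau_c\ge0$, and $I$ is open at scale $g$ throughout $[s-(J+1)\tau_c,\,t]$. On $[s,t]$, the attacker has $|\Delta X|+|\Delta Y|\le4\lambda^2\tau_c$. The pace watch of $I$ with start time $s$ succeeds if it is run.*

*Proof.* Call $r\in[0,t]$ *near* if $t-r\le g/(R+2)$ and
$$|X_a(r)-X_a(t)|+|Y_a(r)-Y_a(t)|\le g .$$
For near $r$ and $|X-X_a(t)|\le2qg$, we have
$$2qg\le\varphi(X,r)\le32qg. \tag{12}$$
Indeed, the inequalities $E(X,r)\ge Y_a(r)-|X-X_a(r)|$ and $\partial_t\bar h\ge-1$ give $\varphi(X,r)\ge D-2g-\frac52qg$. Inequality (7) gives $\varphi(X,r)\le D+g+\frac52qg$. In particular, time $0$ is not near.

We trace $a$ backward. Let $r_0=t$. Let $r_1$ be the multiple of $\tau_f$ with $\tau_f\le t-r_1<2\tau_f$, and put $r_{k+1}=r_k-\tau_f$ for $k\ge1$.

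Suppose that $r_k\ge\max\{0,s-(J+1)\tau_c\}$ and that $a$ is fast on none of the steps between $r_k$ and $t$. This holds for $k=0$. On each interval $[r_j,t]$ with $1\le j\le k$, equation (10) and the definition of $E$ give $\Delta Y\ge-|\Delta X|-2\Delta t$. Together with (2), this yields
$$|\Delta X|\le2\lambda\Delta t,\qquad-3\lambda\Delta t\le\Delta Y\le\lambda^2\Delta t. \tag{13}$$
Here $\Delta t\le(J+3)\tau_c$, so these displacements are at most $Cg/\lambda^2$. Also $\sigma\tau_f=3g/\lambda$. Hence every nonnegative time in $[r_k-(J+2)\tau_f,\,t]$ is near. It follows that $r_k-(J+2)\tau_f>0$, so the tracing can continue.

Suppose $a$ is fast on the next step $[r_{k+1},r_k]$. Let $I'$ be the dyadic cube of side $\tau_f$ containing $X_a(r_k)$. By (12), it is open at scale $g$ at time $r_{k+1}-J\tau_f$. So it runs a speed watch with start time $r_{k+1}$. By (10) and (13), with differences taken over $[r_k,t]$,
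$$0\le E(X_a(r_k),r_k)-Y_a(r_k)\le\Delta Y+|\Delta X|+2\Delta t\le Cg/\lambda^2 .$$
In physical units this gap is at most $C\tau_f/\lambda$. Therefore $|a(r_k)-z_{I'}(r_k)|\le\tau_f$. Posts have speed at most $2$, so
$$|a(r_{k+1})-z_{I'}(r_{k+1}-4\tau_f)|\le\tau_f+2\tau_f+12\tau_f=15\tau_f .$$
The watch succeeds, and (i) holds.

Otherwise the tracing reaches $s-(J+1)\tau_c$, passing through $s$. Openness of $I$ follows from (12), and the displacement bound follows from (13). Since $s-4\tau_c$ is near, the definition of $E$ and (10) give
$$|E(i_I,s-4\tau_c)-Y_a(t)|\le(q+1)g .$$
Since $s$ is also near, $a(s)$ lies in the set of the pace watch. By (13), that watch succeeds if it is run. ∎

### C. Completing the Induction

We bound the contributions to $P$ in turn. Its integrand is at most $2\sigma$.

*Shallow pushes.* Consider a shallow push at a noninteger time $t$, and let $j$ be a column nearest to $X_a(t)$. By (10), the attacker was within physical distance $3$ of $z_j$ at time $\lfloor t\rfloor$. So a sentry of column $j$ made a claim at that time. By (11), one such claim accounts for at most $C\sigma B_1^q$ of $P$. By (1) and (9), shallow pushes contribute at most $c_0\lambda^{O(1)}T^d$. We choose $c_0$, after $\lambda$, so that this is at most $T^d/A^2$.

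*Pushes with property (i).* Each job in a fine-patrol watch has at least $\tau_f^q$ defenders. A successful watch of scale $g$ therefore gives at least $2^{\lambda-1}\kappa(u)(g/B_1)^d$ claims. By (11), it accounts for at most $C\sigma g^d$ of $P$. By (1) and (9), these pushes contribute at most
$$2^{-\lambda}\lambda^{O(1)}T^d\le T^d/A^2 .$$

*Pushes with property (ii).* Fix a label $(I,s)$ and a column $i$. At any time $t$ of such a push, Lemma 6 gives $E_i(t)\le E_i(s)+4\lambda^2\tau_c$. The nondecreasing function $E_i(t)+2t$ therefore gains at most $5\lambda^2\tau_c$ over all these times. By (11), at most $Cg^q$ columns are involved. So each label contributes at most $C\lambda^2g^q\tau_c$.

Divide these labels into three classes, writing $t_0=s-J\tau_c$.

1. *At least half of the columns of $I$ are starved at $t_0$.* By Lemmas 6 and 1(a), these columns are starved throughout $[t_0-\tau_c,t_0]$, and $I$ is open there. Almost every pair $(i,t)$ is counted by at most five labels. Lemma 1(b) gives
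$$\sum g^q\tau_c\le10S+CA^{-4}|G|T .$$
This class contributes at most $C\lambda^2S+CT^d/A^2$.

2. *Fewer columns are starved, but the watch is not run.* Then at least $\alpha g^q/4$ enlisted crews spend all of $[t_0,t_0+\tau_c]$ catching up. The enlistments of one crew do not overlap, so (8) gives
$$\sum g^q\tau_c\le C\omega\nu R|G|T/\alpha .$$
This class contributes at most $C\lambda^{2d+4}A^{-3}T^d\le CT^d/A^2$.

3. *All remaining labels.* Their watches are run and succeed. Let $Z=\sum g^d$ over these labels. This class contributes at most $C\lambda^2Z/B\le Z$.

Combining these bounds with Lemma 5,
$$\frac{cT^d}{RA}+RS\le Z+C\lambda^2S+\frac{CT^d}{A^2}.$$
Since $R=\lambda^3$ and $\lambda$ is large, we obtain $Z\ge cT^d/(RA)$.

Each job in a pace watch of scale $g$ has at least $c\alpha n_0g^q/B^d$ defenders. Claims made for different jobs are distinct. By the induction hypothesis, the watches of class 3 give at least
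$$c\,\kappa(u)\,(\alpha n_0/B^d)^p\,Z$$
claims. By (1) and $p\le2$, the ratio of this number to $\kappa(u)M^p$ is at least
$$\frac{c\,A^{p-1}}{\lambda^pB^{dp}R^{1+p}\lambda^{2d}}\ \ge\ c\,A^{1/q}\lambda^{-10d-11}\ \ge\ c\lambda\ >\ 1 .$$
This contradicts (9) and proves Proposition 1. ∎

## VI. From Jobs to the Multiplayer Game

### A. Capture in Open Space

*Proof of Theorem 1.* Consider a job with $u=-1$, run by a squad that keeps its own record of claims and has $\kappa(-1)M^p>N_A$. Any attacker in the box that is not claimed before $s+\tau$ completes the job. This would force more than $N_A$ claims, which is impossible. So a squad of $CN_A^{1-1/d}$ defenders captures every attacker in the box by time $s+C_0\tau$.

Take $s=(1+\delta/2)\rho/(\gamma-1)$. At time $s$, every attacker lies in the set of points that are within $\rho+s=\gamma s-\delta\rho/2$ of all the defenders' initial positions. Choose $\tau$ proportional to $\rho$ so that
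$$(4\gamma+1)\tau\le\delta\rho/2,\qquad C_0\tau\le\frac{\delta\rho}{2(\gamma-1)} .$$
Cover this set by boxes of step $\tau$ whose anchors are within $\tau$ of it. The number of boxes is bounded in terms of $d,\gamma,\delta$. Every defender can reach every anchor by time $s-4\tau$. Assigning one squad to each box proves the theorem. ∎

### B. Defense Among Obstacles

*Proof of Theorem 2.* We first choose $r\in(0,\mu/4]$ and $\rho>0$ with the following property. For every point $z$ of
$$\Sigma=\{x\in\Omega:\operatorname{dist}(x,\mathcal T)=r\},$$
the set $K_z=\{x\in\Omega:|x-z|\le\rho\}$ is convex. If $\mathcal T$ is in the interior, any small $r$ and $\rho$ will do. In a polygonal domain, choose $r$ so that $\Sigma$ contains no vertex. Then choose $\rho$ so that these disks contain no vertex and each meets at most one edge.

The head start implies $t_A\ge\mu$ on $\mathcal T$. So every attacker must visit $\Sigma$ at least $r$ time units before it can reach $\mathcal T$.

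Let $H=2/(\gamma-1)$, and choose $b>0$ with $(1+H)b<\min\{\rho,r\}$. Choose finitely many *stations* $z\in\Sigma$ whose balls of radius $b/2$ cover $\Sigma$. For each station, let $y_z$ be a nearest target point. Send to $z$ defenders that have head start $\mu$ at $y_z$. The number of stations is fixed, so for large $C$ the stations can receive disjoint groups whose size is any required multiple of $N^*$.

These defenders arrive by time $t_z=t_A(y_z)-\mu+r$. No attacker comes within $b/2$ of $z$ before time
$$t_A(y_z)-r-b/2\ge t_z+b/2 .$$

Suppose first that $N^*=N_A^{1-1/d}$. Starting at $t_z$, launch a group from $z$ every $b/2$ time units. It plays Theorem 1, with $\delta=1$, against the attackers then within distance $b$ of $z$, and afterwards returns. Thus $\lceil4H\rceil$ groups per station suffice.

Replace the defenders' paths by their nearest-point projections onto $K_z$. This keeps them in $\Omega$ and does not increase their speeds. It also preserves the captures, because the attackers concerned stay in $K_z$ until then. An attacker that visits $\Sigma$ is therefore captured within time $b/2+Hb<r$.

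Suppose instead that $N^*=(1+1/R_C)^{d-1}$. Take an $R_C$-net of the sphere of radius $b/2$ about each station $z$. Place stationary defenders at the projections of its points onto $K_z$. This takes $O(N^*)$ defenders and is finished by time $t_z+b/2$. Projection does not increase distances to points of $K_z$, so every attacker that reaches the sphere is captured. ∎

## VII. Strategies for the Attacking Team

*Proof of Theorem 3.* In this section, constants depend on $\Omega,\mathcal T,\gamma,\mu$. The case $N_D=0$ is trivial. We may also assume $R_C\le\min\{1,\mu/4\}$, since otherwise $N^*$ is bounded and (a) is trivial. No capture then occurs before time $t_0=\mu/(2+2\gamma)$.

Fix finitely many interior points such that every point of $\Omega$ is within shortest-path distance $t_0/2$ of one of them. Join each to an interior point of $\mathcal T$ by a polygonal path in the interior of $\Omega$. Choose $0<\rho\le t_0/2$ so that balls of radius $\rho$ along these paths lie in $\Omega$ and the final balls lie in $\mathcal T$. Group the attackers by a nearest starting point. The number of groups is bounded, so it suffices to treat one group.

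(a) Let $K=(N^*)^{1/(d-1)}$. A cubic lattice of spacing $8/K\ge4R_C$, centered at the starting point, has at least $cK^d$ sites in the initial ball. By time $t_0$ the attackers occupy these sites, with at most $CN_A/K^d$ at each. They then translate rigidly along the path at unit speed.

Relative to the formation, a defender has speed at most $1+\gamma$. It must move at least $4/K$ between captures at different sites. The journey takes bounded time, so each defender makes captures at no more than $CK$ sites. It therefore stops at most $CN_A/N^*$ attackers.

(b) Let the legs of the path have unit directions $e_1,e_2,\dots$, with $e_i\ne e_{i+1}$. Traverse the path at unit speed from time $t_0$. Let $P_i(t)$ be the affine motion on leg $i$, and let $t_i$ be the time at which that leg ends. Choose a nonzero vector $b_1\perp e_1$, and set
$$s_i=\frac{b_i\cdot e_{i+1}}{1-e_i\cdot e_{i+1}},\qquad b_{i+1}=b_i+s_i(e_i-e_{i+1}).$$
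Then $b_{i+1}\perp e_{i+1}$. Also $b_{i+1}\ne0$: otherwise the inner product with $e_i$ would give $s_i=0$, and hence $b_i=0$.

Give the attackers distinct, sufficiently small parameters $\zeta$. The attacker with parameter $\zeta$ follows $P_i(t)+\zeta b_i$ and changes to the next leg at time $t_i+\zeta s_i$. These paths are continuous, stay in $\Omega$, and end in $\mathcal T$.

Two captures on leg $i$, at times $t$ and $t'$, would be at distance
$$\sqrt{(t-t')^2+(\zeta-\zeta')^2|b_i|^2}>|t-t'| .$$
A defender of speed at most $1$ thus makes at most one capture per leg. ∎

*Remark 2.* Under the assumptions of Theorem 3 with $R_C=0$, a group of $k$ defenders can guarantee to stop all attackers assigned to it only if there are $O(k^{d/(d-1)})$ of them. Any fixed partition into subgames with boundedly many defenders, each stopping its own attackers, therefore needs $\Omega(N_A)$ defenders. This includes the static pairwise matching of [1].

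## VIII. Conclusion and Future Work

We determined the order of the number of faster, reusable defenders needed in a reach-avoid game, under the head-start, separation and domain assumptions of Section II. With point capture in the plane, $N_D$ such defenders can stop a constant multiple of $N_D^2$ attackers, and this order is optimal. At equal speeds they can stop only $O(N_D)$.

Three questions remain open. The proof gives no useful estimate of the constant or of its dependence on $\gamma-1$. It does not determine how many attackers are stopped when $N_D$ is far below $N^*$. Finally, the strategy is centralized, and we do not know whether local information is enough to achieve the same order.
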